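# Learning to Control and to Communicate: Minimax Regret of Linear-Quadratic Event-Triggered Control With a Dwell Time and a Time-Out

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a logarithmic factor, the cost of learning a controller and a triggering rule on-line. The plant is a continuous-time linear system driven by Brownian noise. It is only known to lie in a given convex body of controllable systems with full column rank input matrix. A sensor measures the state exactly, and the controller may apply any waveform between packets. The network protocol may have memory, but its inter-event times are bounded above and below, its prices are bounded, each interval offers boundedly many transmission instants, and its states are connected by paths of bounded length. Let $\omega$ be the second-order modulus of smoothness of the optimal known-model cost, viewed as a function of the plant. We prove that the minimax regret over a horizon $T$ lies between constant multiples of $\log T+T\omega(T^{-1/2})$ and $\log T+\int_1^T\omega(t^{-1/2})\,dt$. It is therefore always $O(\sqrt T)$, and our scheme has logarithmic regret for almost every plant. For scalar plants, every rate $T^\beta$ with $0<\beta\le 1/2$ is the minimax regret of some protocol.

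## I. Introduction

In event-triggered control, the sensor watches the plant and decides when the controller needs a new measurement [1], [2]. With a model, the feedback law and the triggering rule can be optimized together against a cost that charges for both regulation errors and packets [3], [4]. Without a model, both have to come from data.

De Persis, Postoyan and Tesi [5] obtain a stabilizing gain and several triggering rules from one batch of noisy off-line data; see [6] for nonlinear plants. They present this as a step towards plug-and-play mechanisms, which would learn to control and to communicate by themselves. Their guarantees concern stability and inter-event times. They leave open how much performance and communication such a mechanism must lose against the best design that knows the plant.

This loss is called regret. For the linear-quadratic regulator without a network, its optimal order is $\sqrt T$ [7]–[9]; see [10] for an upper bound in continuous time. Polylogarithmic rates are known when part of the model is given [11], when the benchmark controller is persistently exciting [12], and for certain singular input penalties [13]. The number of bits needed to retain the rate $\sqrt T$ is studied in [14]. Less is known when the transmission times are themselves learned. Reinforcement learning has been applied to this problem [15], and [16] proves square-root-type upper bounds for episodic problems in which the controller pays for each interaction. To our knowledge, the optimal rate for event-triggered control has not been determined.

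We determine it, up to a factor $\log T$, for linear plants with Brownian noise and exact state measurements, over the protocols of Assumption 2 below. These include periodic sampling, slotted event-triggering with a price per packet and a time-out, and protocols with memory such as reservations. The benchmark is the best causal sensor–controller pair, with no restriction on the hold device. Our results are the following.

- The minimax regret is governed by the second-order modulus of smoothness $\omega$ of the optimal *known-model* cost. It has order $\log T$ if $\omega(\delta)=O(\delta^2)$, and order $T^{1-\alpha/2}$ if $\omega(\delta)\asymp\delta^\alpha$ with $1\le\alpha<2$ (Theorems 1 and 2).
- A certainty-equivalent scheme attains these orders without an initial stabilizing gain. For almost every plant its regret is $O(\log T)$ (Theorem 1).
- For scalar plants, all exponents in $(0,1/2]$ occur. A sensor that chooses between waiting one or two slots has minimax regret of order $\log T$. If it chooses between one and three slots, the order is $T^{1/4}$ at a suitable price (Theorem 3).

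Several ideas have antecedents. In statistical prediction, Abernethy et al. [17] related regret to the curvature of the optimal expected loss. Observing a loop between its sampling instants is known to restore identifiability [18], and constraints can supply exploration for free [19]. We use a model-based hold as in [20], doubling stages and a perturbation direction as in [8], and the small-ball method of [21].

The difficulty here is that the optimal triggering rule is not explicit. It need not be unique or continuous in the plant, and the protocol state need not mix under it. We avoid these questions by writing triggering rules as functions of the noise. A model error then has two effects: the rule is fed the wrong noise, and it is tuned to the wrong cost. We bound each effect by comparing it with its mirror image, which cannot beat the optimum either.

Section II states the problem and Section III treats the known-model case. Section IV presents the learning scheme, Section V proves the converse, and Section VI computes the rates of specific protocols. Section VII concludes, and the appendix proves a technical lemma.

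*Notation.* $|\cdot|$ is the Euclidean or Frobenius norm, $|v|_R^2:=v^\top Rv$, $y^+:=\max\{y,0\}$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. The constants $C,\kappa>0$ may change from line to line. They depend only on the plant set, the weights and the protocol, unless a subscript shows otherwise. We write $f\asymp g$ if $\kappa g\le f\le Cg$ for large $T$ or small $\delta$.

## II. Framework

Consider the system
$$dx=(Ax+Bu)\,dt+dw,\qquad x(0)=0, \tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $w$ is a standard Brownian motion. We write $\theta:=[A\ \ B]$ and $z:=(x,u)$.

**Assumption 1.** The unknown matrix $\theta$ lies in a known compact convex set $\Theta$ with non-empty interior. Every element of $\Theta$ has $(A,B)$ controllable and $\operatorname{rank}B=m$. □

The elements of $\Theta$ need not have a common stabilizing gain.

A *protocol* is a directed graph with countably many vertices and edges. Each edge has a duration and a price. At the transmission time $t_k$ the protocol is at a vertex $s_k$, with $t_0=0$. The sensor then selects an edge leaving $s_k$. If this edge has duration $\tau_k$ and price $p_k$, the next packet is sent at $t_{k+1}=t_k+\tau_k$, it costs $p_k$, and $s_{k+1}$ is the end of the edge. We call $[t_k,t_{k+1})$ a *cycle*.

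**Assumption 2.** There are positive constants $h,\bar h,\bar p,H,D$ such that:

1. all durations lie in $[h,\bar h]$ and all prices in $[0,\bar p]$;
2. the edges leaving any one vertex have at most $H$ different durations;
3. any vertex can be reached from any vertex by a path with between $1$ and $D$ edges. □

Thus $h$ is a global minimum inter-event time and $\bar h$ is a time-out. Every finite strongly connected graph with positive durations and non-negative prices qualifies. For instance, one vertex with loops of durations $h,2h,\dots,Hh$ describes periodic event-triggered control.

A *rule* at $s$ is a measurable map from continuous paths on $[0,\bar h]$ to the edges leaving $s$. It must be causal: whether it selects a given edge depends only on the path up to the duration of that edge. Rules that agree for almost every Brownian path are identified.

A *scheme* chooses at each $t_k$ a waveform $u_k\in L^2([0,\bar h];\mathbb R^m)$ and a rule. The choice is a measurable function of the history $\mathcal F_k$, which consists of the path of $x$ up to $t_k$, the past edges and an independent random seed. The controller applies $u(t_k+t)=u_k(t)$ until the next packet, and the sensor applies the rule to $x(t_k+\cdot)-x(t_k)$. This definition lets a packet carry everything the sensor has seen. Our scheme will send much less.

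Fix $Q,R\succ0$. Let $P=P_\theta$ be the stabilizing solution of the Riccati equation, and set $K:=-R^{-1}B^\top P$ and $F:=A+BK$. These matrices are smooth in $\theta$. The cost of a scheme is
$$\mathcal C_T(\theta):=\mathbb E_\theta\Big[\int_0^T(|x|_Q^2+|u|_R^2)\,dt+|x(T)|_P^2+\sum_{t_{k+1}\le T}p_k\Big],$$
where the terminal weight removes end effects, as in [9]. The optimal known-model cost, the regret and the minimax regret are
$$J(\theta):=\inf_{\rm schemes}\limsup_{T\to\infty}\frac{\mathcal C_T(\theta)}T,\qquad \mathcal R_T(\theta):=\mathcal C_T(\theta)-TJ(\theta),\qquad \mathcal R^\star_T:=\inf_{\rm schemes}\sup_{\theta\in\Theta}\mathcal R_T(\theta).$$
Our results are expressed through
$$\omega(\delta):=\sup\{2J(\theta)-J(\theta+\vartheta)-J(\theta-\vartheta):\ \theta\pm\vartheta\in\Theta,\ |\vartheta|\le\delta\}.$$
This function is non-negative and non-decreasing. A second difference of step $k\vartheta$ is a sum of $k^2$ second differences of step $\vartheta$, so
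$$\omega(k\delta)\le k^2\omega(\delta),\qquad k=1,2,\dots \tag{2}$$

**Remark 1.** As in [5], the plant is in continuous time and the network lies between sensor and controller. Unlike [5], the disturbance is stochastic and the hold need not be of order zero. □

## III. The case of a known model

### A. Reduction to cycles

Itô's formula for $|x|_P^2$ gives
$$\mathcal C_T(\theta)=T\operatorname{tr}P+\mathbb E_\theta\Big[\int_0^T|u-Kx|_R^2\,dt+\sum_{t_{k+1}\le T}p_k\Big]. \tag{3}$$
Consider one cycle, and measure time and noise from its start. Then $x=\bar x_\theta+e_\theta$, where $\bar x_\theta$ is the noise-free response to $u_k$ from $x(t_k)$ and
$$e_\theta(t):=w(t)+\int_0^tA\mathrm e^{A(t-\sigma)}w(\sigma)\,d\sigma .$$
Hence $u-Kx=v-Ke_\theta$, where the *offset* $v:=u_k-K\bar x_\theta$ is fixed at $t_k$. Every $v\in L^2$ arises from some $u_k$.

Given $\theta$, $x(t_k)$ and $u_k$, the paths of $x$ and $w$ determine each other causally. The choice made at $t_k$ is therefore equivalent to an *action* $a=(r,v)$, in which the rule $r$ is applied to the noise. We denote this action by $a_k^\theta=(r_k^\theta,v_k^\theta)$. The conditional expected cost of the cycle is $c_\theta(a_k^\theta)$, where
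$$c_\theta(a):=\mathbb E\Big[\int_0^\tau|v-K_\theta e_\theta|_R^2\,dt+p\Big].$$
Here $\tau$, $p$ and, below, $s'$ are the duration, price and end vertex of the edge $r(w)$. For a fixed action, their law does not depend on $\theta$.

We record three elementary facts.

**(F1) Smoothness.** For fixed $a$, the first two derivatives of $\theta\mapsto c_\theta(a)$ are bounded on $\Theta$ by $C(1+\mathbb E\int_0^\tau|v|^2)$. This is at most $C(1+c_{\theta'}(a))$ for any $\theta'\in\Theta$. Both claims follow by expanding the square.

**(F2) Offsets.** The *centered* offset of $r$ for $\theta$ is $v^*(t):=\mathbb E[Ke_\theta(t)\mid\tau>t]$, or zero if $\mathbb P(\tau>t)=0$. It vanishes on $[0,h)$, and
$$c_\theta(r,v)=c_\theta(r,v^*)+\mathbb E\int_0^\tau|v-v^*|_R^2\,dt. \tag{4}$$
By Jensen's inequality, $\|v^*(t)1_{\tau>t}\|_q\le C\sqrt q$. For $N\ge8$, define the *$N$-tame* offset $v$ by clipping $|v^*|$ at $C_1\sqrt{\log N}$. With $C_1$ a large enough constant, the sub-Gaussian bound gives, for all $q\ge1$,
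$$c_\theta(r,v)\le c_\theta(r,v^*)+\frac CN,\qquad \Big\|\int_0^\tau|v|^2dt\Big\|_q\le Cq,\qquad |v|^2\le C\log N. \tag{5}$$

**(F3) Anti-concentration.** For any scheme, $k\ge1$, unit vector $\xi$, $y\in\mathbb R$ and $\beta>0$,
$$\mathbb P\big(|\xi^\top x(t_k)-y|\le\beta\mid\mathcal F_{k-1}\big)\le C\beta .$$
Indeed, $x(t_k)$ equals one of at most $H$ vectors, each conditionally Gaussian with covariance at least $\kappa I$.

### B. Optimality gaps

Set $\rho(\theta):=J(\theta)-\operatorname{tr}P_\theta$ and $g_\theta(a):=c_\theta(a)-\rho(\theta)\,\mathbb E\tau$.

**Lemma 1.** Under Assumptions 1 and 2, we have $0\le\rho\le C$, and the following holds for every $\theta\in\Theta$.

(a) For every $N\ge1$ there is a function $V$ on the vertices, with $|V|\le C$, such that the *gap*
$$\Delta_\theta(s,a):=g_\theta(a)+\mathbb EV(s')-V(s)+1/N$$
satisfies $0\le\inf_a\Delta_\theta(s,a)\le2/N$ at every vertex $s$.

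(b) Let $a_k$ be $\mathcal F_k$-measurable actions whose rules, applied to the noise, generate the transmissions. The offsets are arbitrary, and the plant need not be $\theta$. For bounded stopping indices $\nu\le\nu'$,
$$\mathbb E\sum_{\nu\le k<\nu'}g_\theta(a_k)\ge-C,\qquad \Big|\mathbb E\sum_{\nu\le k<\nu'}\big(\Delta_\theta(s_k,a_k)-g_\theta(a_k)\big)\Big|\le C+\frac{\mathbb E[\nu'-\nu]}N .$$

(c) Every scheme satisfies
$$\mathbb E_\theta\sum_{t_k\le T-\bar h}g_\theta(a_k^\theta)-C\ \le\ \mathcal R_T(\theta)\ \le\ \mathbb E_\theta\sum_{t_k<T}g_\theta(a_k^\theta)+C .$$

(d) The function $\rho$ is Lipschitz and $\rho-C|\cdot|^2$ is concave on $\Theta$. In particular, $\omega(\delta)\le C\delta$. □

*Proof.* We construct a number $\rho$ with properties (a) and (b), and then identify it.

Let $C_0$ bound $c_\theta(r,0)$ over all rules. For $\gamma\in(0,1)$ and $\varrho\in[0,C_0/h]$, the contraction principle gives a bounded solution of
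$$V(s)=\inf_a\{c_\theta(a)-\varrho\,\mathbb E\tau+\gamma\,\mathbb EV(s')\},$$
and $|V|\le C/(1-\gamma)$. Following a path of $j\le D$ edges from $s$ to $\tilde s$ with zero offsets gives
$$V(s)\le DC_0+\gamma^jV(\tilde s)\le V(\tilde s)+C .$$
The value $V(s_0)$ is continuous in $\varrho$, non-negative at $\varrho=0$ and non-positive at $\varrho=C_0/h$. Choose $\varrho_\gamma$ so that it vanishes. Then $|V|\le C$. Let $\rho$ be a limit point of $\varrho_\gamma$ as $\gamma\to1$. Along the corresponding sequence, $\inf_a\{g_\theta(a)+\mathbb EV(s')\}-V(s)$ tends to zero uniformly in $s$. This proves (a).

The terms in $V$ telescope in expectation, which gives the second bound in (b). The first follows from $\Delta_\theta\ge0$ by letting $N\to\infty$.

By (3), the inequalities in (c) hold for $\mathcal C_T-T(\operatorname{tr}P+\rho)$. The left one and (b) give $J\ge\operatorname{tr}P+\rho$. The right one, with actions of gap at most $3/N$, gives $J\le\operatorname{tr}P+\rho+C/N$. Hence $\rho=J-\operatorname{tr}P$, and (c) holds.

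Finally, run these last actions for $N$ cycles. Then $\mathbb E\sum g_\theta\le C$, while $\mathbb E\sum g_{\theta'}\ge-C$ for every $\theta'\in\Theta$. Expand $c_{\theta'}$ around $\theta$ using (F1), divide by $\mathbb Et_N\ge hN$, and let $N\to\infty$ along a subsequence. We obtain a matrix $\Gamma$, with $|\Gamma|\le C$, such that
$$\rho(\theta')\le\rho(\theta)+\langle\Gamma,\theta'-\theta\rangle+C|\theta'-\theta|^2\qquad\text{for all }\theta'\in\Theta .$$
This implies (d). ■

We write $\Delta_\theta^*(s,r)$ for the gap of $r$ with its centered offset. Note that $0\le\Delta^*_\theta\le C$.

### C. Rules fed with the wrong noise

A sensor with a wrong model reconstructs the noise with an error. Call $b$ an *affine drift* if $b(t,\tilde w)=b_0(t)+B_1e_\theta(t)$, where $b_0\in L^2$, $B_1$ is a matrix, and $e_\theta$ is computed from the path $\tilde w$. The linear equation
$$\tilde w(t)=w(t)+\int_0^tb(\sigma,\tilde w)\,d\sigma$$
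has a unique causal solution, so $r^b(w):=r(\tilde w)$ is a rule. The next lemma shows that, up to doubling the gap, the drift has a second-order effect, however irregular $r$ is. It is proved in the appendix.

**Lemma 2.** Let $N\ge8$, $q\ge2$ and $q':=q/(q-1)$. Let $r$ be a rule at $s$, let $v$ be its $N$-tame offset for $\theta$, and let $b$ be an affine drift. Put
$$\Lambda:=\Big\|\min\Big\{1,\int_0^\tau|b|^2dt\Big\}\Big\|_{q'},$$
where $b$ and $r$ are evaluated on a Brownian path $\tilde w$. Then
$$\Delta_\theta\big(s,(r^b,v)\big)\le2\Delta^*_\theta(s,r)+C\big(1/N+q\Lambda+\Lambda^{q'}\log N\big).$$
Moreover, if $\tau^b$ is the duration chosen by $r^b$, then $\mathbb E\big(\int_0^{\tau^b}|v|^2\big)^j\le C_j(1+\Lambda^{q'}\log^jN)$ for all $j\ge1$. □

## IV. Learning from closed-loop data

### A. The scheme

The scheme runs in stages with parameters $N=N_0,2N_0,4N_0,\dots$, where $N_0$ is a large enough power of two.

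By convexity, there is a finite set $\Theta_N$ with two properties: every point of $\Theta$ is within $CN^{-1/2}$ of it, and the ball of radius $N^{-1/2}$ about each of its points lies in $\Theta$. For each $\hat\theta\in\Theta_N$ and each vertex $s$, fix a rule $\hat r$ with $\Delta^*_{\hat\theta}(s,\hat r)\le3/N$, and let $\hat v$ be its $N$-tame offset for $\hat\theta$. This is a purely model-based design.

A stage starts with a model $\hat\theta\in\Theta_N$, arbitrary in the first stage, and attempts $N$ regular cycles.

*Regular cycle.* The controller applies
$$u=\hat K\hat x+\hat v,\qquad \dot{\hat x}=\hat A\hat x+\hat Bu,\qquad \hat x(0)=x(t_k).$$
The sensor, which can reproduce $u$, applies $\hat r$ to the residual $\hat w(t):=x(t_k+t)-x(t_k)-\int_{t_k}^{t_k+t}\hat\theta z\,d\sigma$.

*Completion.* After $N$ regular cycles, the sensor computes the least-squares estimate
$$\tilde\theta:=\Big(\int dx\,z^\top\Big)G^{-1},\qquad G:=\int zz^\top dt . \tag{6}$$
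The integrals run over the first $h$ time units of each cycle of the stage. If $G$ is singular, $\tilde\theta$ is a fixed point of $\Theta$.

*Interruption.* If $|x(t_k)|>N^{1/8}$ when a regular cycle is due, the stage ends instead with two cycles along fixed edges.

1. The controller applies $Lu^\circ$, where $L:=N(1+|x(t_k)|)$. The signal $u^\circ$ equals the $i$-th unit vector on the $i$-th of $m$ equal parts of $[0,h)$ and vanishes afterwards. The estimate $\tilde\theta$ is (6), computed over these $h$ time units and projected on $\Theta$.
2. The controller applies the minimum-energy input that would steer the model $\tilde\theta$ from the current state to zero in time $h$, followed by zero.

In either case, the next model is a point of $\Theta_{2N}$ nearest to $\tilde\theta$. Packets carry the state, the label of the edge and, once per stage, an estimate. The scheme does not use $T$.

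For a given stage, let $X$ be its initial state and $\nu\le N$ its number of regular cycles, and set
$$\varepsilon:=|\hat\theta-\theta|,\qquad \mu:=1+\sqrt N\varepsilon .$$
We call the stage *good* if $\varepsilon\le N^{-1/4}$, and *bad* otherwise. Within a stage, cycles are numbered from $0$, and $a_k:=a_k^\theta$.

### B. The cost of a model error

**Lemma 3.** Conditionally on the history at the start of a good stage, the following holds.

(a) There is a constant $\lambda<1$ such that $\|x(t_k)1_{k\le\nu}\|_q\le C_q(1+\lambda^k|X|)$ for all $q$.

(b) $\mathbb E\sum_{k<\nu}g_\theta(a_k)\le C\mu^3\big(1+N\omega(N^{-1/2})\big)$.

(c) For $\theta$ outside a fixed Lebesgue-null set, $\mathbb E\sum_{k<\nu}g_\theta(a_k)\le C_\theta\,\mu^3$. □

*Proof.* Consider a regular cycle. We have $\hat w=w+\int b$ with $b=(\theta-\hat\theta)z$. Also $x=\hat x+e_{\hat\theta}$, where $e_{\hat\theta}$ is computed from $\hat w$. So $b$ is an affine drift for $\hat\theta$, and
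$$a_k=(\hat r^b,\hat v+\tilde v),\qquad \tilde v:=\hat K\hat x-K\bar x_\theta .$$
Gronwall's inequality gives
$$|\bar x_\theta(t)-\hat x(t)|+|\tilde v(t)|\le C\varepsilon\big(|x(t_k)|+\|\hat v\|_{L^2[0,t]}\big). \tag{7}$$

Apply Lemma 2 for the model $\hat\theta$ with $q=2$. By (5),
$$\Lambda\le C\varepsilon^2(1+|x(t_k)|^2)\le CN^{-1/4}.$$
Hence $\int_0^{\tau_k}|\hat v|^2$ has bounded conditional moments of every order, and the $\hat\theta$-gap of $(\hat r^b,\hat v)$ is at most $C/N+C\Lambda$.

The gaps of the two actions $(\hat r^b,\hat v\pm\tilde v)$ are non-negative. Their sum is twice the gap of $(\hat r^b,\hat v)$ plus $2\mathbb E\int_0^{\tau_k}|\tilde v|_R^2$. With (7), this yields
$$\Delta_{\hat\theta}(s_k,a_k)\le C/N+C\varepsilon^2(1+|x(t_k)|^2)\le C. \tag{8}$$

For $\tau\in[h,\bar h]$, the matrices $\mathrm e^{F\tau}$ are uniform contractions in the norm $|\cdot|_P$. By (7), and since $N_0$ is large,
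$$|x(t_{k+1})|_P\le\lambda|x(t_k)|_P+C\big(\|\hat v\|_{L^2[0,\tau_k]}+\sup|e_\theta|\big).$$
Iteration and Minkowski's inequality prove (a).

For (b) we may assume $|X|\le N^{1/8}$, since otherwise $\nu=0$. Keep the actions $a_k$ and their law fixed, and evaluate them under other parameters:
$$U(\theta'):=\mathbb E\sum_{k<\nu}g_{\theta'}(a_k).$$
Lemma 1(b) gives $U\ge-C$ on $\Theta$. Together with (8) and (a), it also gives $U(\hat\theta)\le C\mu^2$.

Now reflect the plant through the model. The point $\theta^-:=\hat\theta+(\hat\theta-\theta)/\mu$ lies in $\Theta$, because $\varepsilon/\mu\le N^{-1/2}$. For a function $f$, put
$$[f]:=\mu^{-1}f(\theta)+f(\theta^-)-(1+\mu^{-1})f(\hat\theta).$$
This vanishes when $f$ is affine. By (F1) and (8), $|[c_\cdot(a_k)]|\le C\varepsilon^2$. Therefore $[U]\le CN\varepsilon^2+N\bar h(-[\rho])^+$. Solving for $U(\theta)$, we get
$$U(\theta)\le C\mu\big(\mu^2+N(-[\rho])^+\big). \tag{9}$$

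On the segment $[\theta,\theta^-]$, the concave function $\rho-C|\cdot|^2$ exceeds its chord by at most twice its excess at the midpoint. Since $\operatorname{tr}P_\theta$ is smooth, it follows that
$$-[\rho]\le2\omega(\varepsilon)+C\varepsilon^2\le2\mu^2\omega(N^{-1/2})+C\varepsilon^2,$$
where the last step uses (2). This proves (b).

Alexandrov's theorem states that a concave function on an open convex set has a second-order Taylor expansion at almost every point [22]. By Lemma 1(d), for almost every $\theta$ the function $\rho$ is therefore within $C_\theta|\cdot-\theta|^2$ of an affine function on all of $\Theta$. Then $|[\rho]|\le C_\theta\varepsilon^2$, and (9) gives (c). ■

### C. Richness of the data

In [5], richness of the data is an assumption. Here it follows from the dwell time, during which the input cannot react to the noise. We call a quantity *negligible* if it is at most $C_qN^{-q}$ for every $q$.

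**Lemma 4.** The probability that a given stage is bad or interrupted is negligible. Moreover, $\|X\|_q+\|\mu\|_q\le C_q$ for every $q$. □

*Proof.* In the first two steps we condition on the history at the start of the stage.

*Step 1: interruptions.* Let $z^\circ=(x^\circ,u^\circ)$ be the noise-free response to $u^\circ$ from the origin. Suppose that $\xi_x^\top x^\circ+\xi_u^\top u^\circ=0$ on $[0,h)$. The initial value and the jumps of this function give $\xi_u=0$. Those of its derivatives give $\xi_x^\top A^jB=0$ for all $j$, so $\xi_x=0$. By compactness, $\int_0^hz^\circ z^{\circ\top}dt\succeq\kappa I$ on $\Theta$.

In the first cycle of an interruption, $|z-Lz^\circ|\le CL/N+\sup|e_\theta|$. Hence $G\succeq\kappa L^2I$ unless $\sup|e_\theta|\ge\kappa L$. In the latter case, $|\tilde\theta-\theta|\le\operatorname{diam}\Theta\le C\sup|e_\theta|/L$.

The least-squares error is $MG^{-1}$, where $M:=\int dw\,z^\top$. The Burkholder–Davis–Gundy (BDG) inequality gives $\|M\|_q\le C_qL$. Thus, conditionally on the start of the interruption,
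$$\|\tilde\theta-\theta\|_q\le C_q/L\le C_q/N. \tag{10}$$
The state $x'$ after the first cycle satisfies $\|x'\|_q\le C_qL$. The state after the second has norm at most $C|\tilde\theta-\theta||x'|+\sup|e_\theta|$. By (10), its moments are bounded by $C_q$, whatever state caused the interruption.

*Step 2: completed stages, good or bad.* For this argument, continue the regular cycles up to $N$ regardless of interruptions. Since $\hat v=0$ on $[0,h)$,
$$\bar z_k:=\int_{t_k}^{t_k+h}z\,dt=\big(M_1x(t_k)+n_k,\ M_2x(t_k)\big).$$
Here $M_1$ is bounded, and $M_2=\hat K\hat F^{-1}(\mathrm e^{\hat Fh}-I)$ has full row rank uniformly in $\hat\theta$. The vector $n_k=\int_0^he_\theta\,dt$ is Gaussian, independent of $\mathcal F_k$, with covariance at least $\kappa I$.

For a unit vector $\xi=(\xi_x,\xi_u)$, at least one of $\xi_x$ and $M_1^\top\xi_x+M_2^\top\xi_u$ has norm $\kappa$ or more. Use the Gaussian vector $n_k$ in the first case and (F3) in the second. We find a constant $\beta>0$ such that
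$$\mathbb P(|\xi^\top\bar z_k|>\beta\mid\mathcal F_{k-1})\ge1/2 .$$
By Azuma's inequality over odd $k$, at least $N/8$ of these events occur, except with probability $\mathrm e^{-\kappa N}$.

On a completed stage, $\max_k|\bar z_k|\le N$ outside an event of negligible probability. Take a union bound over a $\beta/(2N)$-net of the unit sphere, whose size is polynomial in $N$. Outside an event of negligible probability, completion then implies
$$G\succeq h^{-1}\sum_k\bar z_k\bar z_k^\top\succeq\kappa NI. \tag{11}$$
For $M$ summed over the cycles $k<\nu$ and $q\ge2$, BDG gives
$$\|M\|_q^2\le C_q\sum_{k<N}\big(1+\|x(t_k)1_{k<\nu}\|_q^2\big).$$
So $\|M\|_q\le C_qN^{5/8}$ in every stage, and $\|M\|_q\le C_qN^{1/2}$ in a good stage by Lemma 3(a).

*Step 3: conclusion.* By (10) and (11), outside an event of negligible probability, every stage ends with an estimation error of $L^q$ norm at most $C_qN^{-3/8}$. By Markov's inequality, the next stage is bad with negligible probability.

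The final state of a stage has conditional $L^q$ norm at most $C_q$ if the stage is interrupted, by Step 1. The same holds if it is good and completed, by Lemma 3(a). For a bad completed stage the bound is $C_qN^{1/8}$. Hence $\|X\|_q\le C_q$ in all stages. Lemma 3(a) and a union bound now show that interruptions have negligible probability.

Finally, a good completed stage satisfying (11) ends with an error of $L^q$ norm at most $C_qN^{-1/2}$. Since $\varepsilon\le\operatorname{diam}\Theta$ always, we obtain $\|\mu\|_q\le C_q$. The first stage is absorbed in the constants. ■

### D. The regret bound

**Theorem 1.** Under Assumptions 1 and 2, the scheme of Section IV-A satisfies, for all $T\ge2$:

(a) $\displaystyle\sup_{\theta\in\Theta}\mathcal R_T(\theta)\le C\Big(\log T+\int_1^T\omega(t^{-1/2})\,dt\Big)$;

(b) $\mathcal R_T(\theta)\le C_\theta\log T$ for Lebesgue-almost every $\theta\in\Theta$. □

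*Proof.* Let $S_N$ be the expectation of $\sum g_\theta(a_k)$ over the stage with parameter $N$, conditional on the history at its start. Apply Lemma 1(c), and use Lemma 1(b) to add the rest of the stage running at time $T$. This gives
$$\mathcal R_T(\theta)\le C+\sum_N\mathbb E\big[S_N^+\,1\{\text{stage }N\text{ starts before }T\}\big].$$

A regular cycle has $c_\theta(a_k)\le CN$. The two cycles of an interruption have costs of conditional $L^2$ norm at most $CL^2$. Since $\|X\|_4\le C$, the sum of the $c_\theta(a_k)$ over a stage has $L^2$ norm polynomial in $N$. By Lemma 4 and the Cauchy–Schwarz inequality, bad stages and interruptions contribute a negligible amount. Lemmas 3(b) and 4 then give
$$\mathbb ES_N^+\le C\big(1+N\omega(N^{-1/2})\big). \tag{12}$$

If $N>N_0$ and $Nh/2\ge T$, stage $N$ starts before $T$ only if the previous stage was interrupted. These terms are negligible, so their sum is at most $C$.

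There are $O(\log T)$ remaining stages, and $N\omega(N^{-1/2})\le2\int_{N/2}^N\omega(t^{-1/2})\,dt$. The integrand is non-increasing, so its integral up to $CT$ is at most a constant times its integral up to $T$. This proves (a). Using Lemma 3(c) in (12) proves (b). ■

## V. Limits of learning

The next bound applies to every scheme, including those that know $T$, probe the plant, randomize, or send the whole measured path in each packet.

**Theorem 2.** Under Assumptions 1 and 2, there are $\kappa,T_0>0$ such that, for all $T\ge T_0$,
$$\mathcal R_T^\star\ge\kappa\big(\log T+T\omega(T^{-1/2})\big).\qquad\square$$

*Proof.* Fix a scheme. Let $\mathcal R:=\sup_\theta\mathcal R_T(\theta)$ and $N:=\lfloor T/\bar h\rfloor$, and define the gaps with this $N$. Since $\omega(\delta)\le C\delta$, we may assume $\mathcal R\le T$. Lemma 1 gives
$$\mathbb E_\theta\sum_{k<N}\Delta_\theta(s_k,a_k^\theta)\le\mathcal R+C\qquad\text{for all }\theta\in\Theta. \tag{13}$$
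For $1\le\ell\le N$, Itô's formula at $t_\ell$ then yields
$$\mathbb E_\theta\int_0^{t_\ell}|z|^2dt\le C(\ell+\mathcal R^+). \tag{14}$$
By Girsanov's theorem, the relative entropy of $\mathbb P_\theta$ with respect to $\mathbb P_{\theta'}$ on $\mathcal F_\ell$ is $\frac12\mathbb E_\theta\int_0^{t_\ell}|(\theta-\theta')z|^2dt$. By Pinsker's inequality, their total variation distance on $\mathcal F_\ell$ is at most
$$C|\theta-\theta'|\sqrt{\ell+\mathcal R^+}. \tag{15}$$

*Step 1: $\mathcal R\ge\kappa\log T$.* Assume $\mathcal R\le\log T$. Let $\Psi_\theta:\mathbb R^n\to L^2([0,h];\mathbb R^m)$ map $x$ to the function $t\mapsto K\mathrm e^{Ft}x$. On $[0,h]$,
$$u_k-\Psi_\theta x(t_k)=v_k^\theta+K\int_0^\cdot\mathrm e^{F(\cdot-\sigma)}Bv_k^\theta(\sigma)\,d\sigma .$$
Centered offsets vanish on $[0,h)$, so (4) gives
$$Y_k(\theta):=\|u_k-\Psi_\theta x(t_k)\|_{L^2[0,h]}^2\le C\Delta_\theta(s_k,a_k^\theta). \tag{16}$$

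Take an interior point $[A\ \ B]$ of $\Theta$ and the line $\theta_\sigma:=[A-\sigma BK\ \ \ (1+\sigma)B]$. Differentiating the Riccati equation at $\sigma=0$ gives $F^\top\dot P+\dot PF=0$. Hence $\dot P=0$ and $\dot K=K\neq0$. On a short interval $[0,\sigma_0]$, the operator norm of $\Psi_{\theta_\sigma}-\Psi_{\theta_{\sigma'}}$ is therefore at least $\kappa|\sigma-\sigma'|$. If $\xi$ is a leading right singular vector of this difference, then
$$Y_k(\theta_\sigma)+Y_k(\theta_{\sigma'})\ge\kappa|\sigma-\sigma'|^2\,|\xi^\top x(t_k)|^2 .$$

Let $\ell$ be a power of two in $[\sqrt N,N/2]$, and take $\sigma'=\sigma+\kappa_1\ell^{-1/2}$. For small $\kappa_1$, the two laws on $\mathcal F_{2\ell}$ are at distance at most $1/4$, by (15). By (F3), $|\xi^\top x(t_k)|\ge\kappa$ with probability at least $3/4$. Integrating against the minimum of the two laws, we obtain
$$y_\ell(\sigma)+y_\ell(\sigma')\ge\kappa,\qquad y_\ell(\sigma):=\sum_{\ell\le k<2\ell}\mathbb E_{\theta_\sigma}Y_k(\theta_\sigma).$$
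For large $T$, integration over $\sigma\in[0,\sigma_0/2]$ gives $\int_0^{\sigma_0}y_\ell\,d\sigma\ge\kappa$. There are at least $\kappa\log T$ values of $\ell$. Summing over them and using (13) and (16) proves the claim.

*Step 2: $T\omega(T^{-1/2})\le C(\mathcal R+\log T)$.* Take $\theta_\pm=\theta_0\pm\vartheta\in\Theta$ with $|\vartheta|\le\kappa_2T^{-1/2}$. We use the indices $0,+,-$ for these three plants. By (15), for small $\kappa_2$ the laws $\mathbb P_\pm$ are within $1/8$ of $\mathbb P_0$ on $\mathcal F_N$.

A state path generated by $\theta_0$ with noise $w$ is generated by $\theta_+$ with noise $\tilde w=w-\int\vartheta z$. Hence $r_k^0=(r_k^+)^b$ for the affine drift $b=-\vartheta z$. Apply Lemma 2 for $\theta_+$ with $q=\log N$. We have
$$\Lambda^{q'}\le i_k:=\mathbb E_+\Big[\int_{t_k}^{t_{k+1}}|\vartheta z|^2dt\,\Big|\,\mathcal F_k\Big],\qquad \Lambda\le i_k^{1-1/\log N}\le3(i_k+1/N).$$
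Consequently,
$$\Delta_+^*(s_k,r_k^0)\le2\Delta_+(s_k,a_k^+)+C(i_k+1/N)\log N .$$
By (14), $\mathbb E_+\sum_{k<N}i_k\le C$. The same argument applies to $\theta_-$, and (13) gives
$$\mathbb E_\pm\sum_{k<N}\Delta_\pm^*(s_k,r_k^0)\le W:=2\mathcal R+C\log T .$$

By Markov's inequality and the bound on total variation, each of these two sums exceeds $8W$ with $\mathbb P_0$-probability at most $1/4$. Let $\nu$ be the first index $j$ at which $\sum_{k<j}(\Delta_+^*+\Delta_-^*)(s_k,r_k^0)$ exceeds $16W$, capped at $N$. Then $\mathbb P_0(\nu=N)\ge1/2$, and the sum up to $\nu$ is at most $16W+C$.

Let $\check a_k^\pm$ be the rule $r_k^0$ with its centered offset for $\theta_\pm$. Under $\mathbb P_0$ these rules generate the transmissions, so Lemma 1(b) gives
$$\mathbb E_0\sum_{k<\nu}\big(g_+(\check a_k^+)+g_-(\check a_k^-)\big)\le16W+C. \tag{17}$$
Let $\check a_k$ be the same rule with the mean of the two offsets. We have
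$$|K_+e_++K_-e_--2K_0e_0|\le C|\vartheta|^2\sup|w| .$$
Convexity of the square therefore gives $c_+(\check a_k^+)+c_-(\check a_k^-)\ge2c_0(\check a_k)-C|\vartheta|^2$. Setting $\mathsf d:=2\rho(\theta_0)-\rho(\theta_+)-\rho(\theta_-)$, the left side of (17) is at least
$$2\,\mathbb E_0\sum_{k<\nu}g_0(\check a_k)+\mathsf d\,\mathbb E_0t_\nu-CN|\vartheta|^2\ \ge\ \mathsf d\,\mathbb E_0t_\nu-C .$$
Since $\mathbb E_0t_\nu\ge hN/2$, we obtain $T\mathsf d\le C(\mathcal R+\log T)$. The second difference of $\operatorname{tr}P_\theta$ is $O(1/T)$. Taking the supremum over $\theta_0$ and $\vartheta$, and using (2), proves the claim.

Steps 1 and 2 together prove the theorem. ■

**Corollary 1.** Under Assumptions 1 and 2, the bounds of Theorems 1(a) and 2 differ by a factor of at most $C\log T$. Moreover:

(a) $\kappa\log T\le\mathcal R_T^\star\le C\sqrt T$ for large $T$;

(b) if $\omega(\delta)=O(\delta^2)$, then $\mathcal R_T^\star\asymp\log T$;

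(c) if $\omega(\delta)\asymp\delta^\alpha$ with $1\le\alpha<2$, then $\mathcal R_T^\star\asymp T^{1-\alpha/2}$. □

*Proof.* By (2), $\omega(t^{-1/2})\le4(T/t)\,\omega(T^{-1/2})$ for $t\le T$, which gives the first claim. The others follow by integration, using Lemma 1(d) for (a). ■

## VI. The rates of some protocols

Corollary 1 reduces the learning problem to a model-based computation. Let
$$\varphi_\theta(\tau):=\mathbb E\int_0^\tau|Ke_\theta|_R^2\,dt$$
for deterministic $\tau$. For periodic sampling with period $h$ and price $p$, the function $\rho=(\varphi_\theta(h)+p)/h$ is smooth, so $\mathcal R_T^\star\asymp\log T$ in any dimension. Giving the sensor a choice can change this rate.

**Theorem 3.** Let $n=m=1$, let $\Theta$ satisfy Assumption 1, and let $h>0$.

(a) For one vertex with two loops of durations $h$ and $2h$ and any common price $p>0$, we have $\mathcal R_T^\star\asymp\log T$.

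(b) For one vertex with two loops of durations $h$ and $3h$, there is a common price $p>0$ for which $\mathcal R_T^\star\asymp T^{1/4}$.

(c) For every $\beta\in(0,1/2]$, there is a protocol satisfying Assumption 2 for which $\mathcal R_T^\star\asymp T^\beta$. □

*Proof.* Put $d(\theta):=\varphi_\theta(2h)-2\varphi_\theta(h)$. This is the product of $RK^2=Q+2AP$ and a positive function of $A$. The Riccati equation gives $\partial P/\partial B=P^2B/(RF)\ne0$. We may therefore fix an interior point $\theta^\circ$ of $\Theta$ with $\nabla d(\theta^\circ)\ne0$; any point with $A\neq0$ will do.

Consider two loops of durations $h$ and $h+\ell$. The sensor decides at time $h$, when it knows the centered Gaussian variable $y:=e_\theta(h)$. Define
$$\gamma:=RK^2\int_0^\ell\mathrm e^{2At}dt,\qquad \chi:=\ell\rho-\varphi_\theta(\ell).$$
With the centered offset, the long loop adds $\gamma(y-\bar y)^2-\chi$ to $g_\theta$, conditionally on the past at time $h$. Here $\bar y$ is the mean of $y$ given that this loop is chosen.

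Among intervals of a given length, the one centered at zero has the largest probability. Hence $\mathbb E(\chi-\gamma(y-\bar y)^2)^+$ is largest at $\bar y=0$, and it is optimal to choose the long loop when $\gamma y^2<\chi$. With one vertex, Lemma 1(a) says that $\inf_ag_\theta(a)=0$. This reads
$$\chi+\frac\ell h\,\mathbb E(\chi-\gamma y^2)^+=\chi_0:=\frac\ell h\big(\varphi_\theta(h)+p\big)-\varphi_\theta(\ell). \tag{18}$$
For $\chi\ge0$, a change of variable gives $\mathbb E(\chi-\gamma y^2)^+=\chi^{3/2}f(\sqrt\chi,\theta)$, with $f$ smooth and positive.

(a) If $\ell=h$, then $\chi_0=p$. So $\chi>0$ on $\Theta$, and $\chi$ is smooth by the implicit function theorem. Hence $\omega(\delta)=O(\delta^2)$.

(b) If $\ell=2h$, choose $p:=d(\theta^\circ)/2$, so that $\chi_0=d(\theta^\circ)-d(\theta)$. Where $\chi_0\le0$, equation (18) gives $\chi=\chi_0$. Where $\chi_0\ge0$, it reads $\sqrt{\chi_0}=\sqrt\chi\,(1+2\sqrt\chi f)^{1/2}$, which is smoothly invertible in $\sqrt\chi$. Thus
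$$\chi=\chi_0-(\chi_0^+)^{3/2}\,\tilde f\Big(\sqrt{\chi_0^+},\theta\Big),$$
with $\tilde f$ smooth and positive. The gradient of $\rho$ is therefore Hölder continuous with exponent $1/2$. Its second difference at $\theta^\circ$, with a step of length $\delta$ along $\nabla d(\theta^\circ)$, has order $\delta^{3/2}$. Hence $\omega(\delta)\asymp\delta^{3/2}$.

(c) We use a subscription protocol with frames of length $2h$. At the start of a frame, the vertex is a rational pair $(\lambda,\varsigma)\in[0,1]\times[0,1)$. If $\varsigma+\lambda\ge1$, the frame consists of two edges of duration $h$, through an intermediate vertex. Otherwise it is one edge of duration $2h$.

A frame costs $\pi(\lambda)$, where $\pi\ge0$ is a continuous tariff. Its last edge leads to $(\lambda,\varsigma+\lambda\bmod1)$ at no extra charge, or to any other pair for a fee $\max_\Theta d$. Assumption 2 holds with $H=1$, and zero offsets are optimal.

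A run of $j$ frames without a fee contains between $j\lambda-1$ and $j\lambda+1$ split frames, each of which saves $d(\theta)$. The fee covers the at most one excess split of each run. Therefore
$$2h\rho(\theta)=\varphi_\theta(2h)+\min_{\lambda\in[0,1]}\{\pi(\lambda)-\lambda d(\theta)\}.$$
Write $\eta:=d(\theta)-d(\theta^\circ)$. For $\pi(\lambda)=\lambda d(\theta^\circ)$, the minimum is $-\eta^+$, so $\omega(\delta)\asymp\delta$.

For $\alpha\in(1,2)$, take $\pi(\lambda)=\lambda d(\theta^\circ)+|\lambda-\frac12|^{\alpha/(\alpha-1)}$. For small $|\eta|$, the minimum equals $-\eta/2-C_\alpha|\eta|^\alpha$ with $C_\alpha>0$. Its derivative in $\eta$ is everywhere Hölder continuous with exponent $\alpha-1$. Hence $\omega(\delta)\asymp\delta^\alpha$.

In all three cases, Corollary 1 gives the stated rate. ■

**Remark 2.** The rate $T^{1/4}$ comes from the plants at which a long silence first becomes worthwhile. A schedule fixed in advance would switch abruptly from one duration to the other and create a corner in the cost. The event trigger introduces the long silence gradually, starting with the smallest errors, and produces a power $3/2$ instead. □

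## VII. Concluding remarks

Under Assumptions 1 and 2, the minimax regret of learning to control and to communicate is determined, up to a logarithmic factor, by the smoothness of the optimal model-based cost. It is determined up to a constant factor when the modulus $\omega$ is $O(\delta^2)$ or follows a power law. Certainty equivalence attains these rates, and it injects a probing signal only after rare interruptions.

The scheme relies on near-optimal model-based triggering rules, and we have not addressed the effort needed to compute them. The proofs also use exact state measurements, an unrestricted hold and a time-out. They do not cover noisy outputs, the zero-order hold and bounded deterministic disturbances of [5], or unbounded silences.

## Appendix: Proof of Lemma 2

Let $\tilde w$ be a Brownian path, and let $\tau$ be the duration that $r$ chooses on it. Put
$$M_t:=\int_0^tb^\top d\tilde w,\qquad I_t:=\int_0^t|b|^2d\sigma .$$
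Let $\zeta$ be the minimum of $\tau$ and the first time at which $|M_t|=1$ or $I_t=1$. Set $\Xi:=M_\zeta^2+I_\zeta$. By BDG, $\|\Xi\|_{q'}\le C\Lambda$, uniformly in $q'\in(1,2]$.

Define rules $r_\pm$ in the same way as $r^{\pm b}$, except that the drift is switched off at the time $\zeta$, computed from the path fed to $r$. Let
$$Z_\pm:=\exp(\pm M_\zeta-I_\zeta/2)\le3 .$$
By Girsanov's theorem, $w:=\tilde w\mp\int_0^{\cdot\wedge\zeta}b$ is a Brownian motion under the measure with density $Z_\pm$. On the noise $w$, the rule $r_\pm$ feeds the path $\tilde w$ to $r$. Moreover, $Ke_\theta(w)=Ke_\theta(\tilde w)\mp y$, where
$$y(t):=K\int_0^{t\wedge\zeta}\mathrm e^{A(t-\sigma)}b\,d\sigma,\qquad \sup|y|^2\le CI_\zeta .$$
It follows that
$$\Delta_\theta\big(s,(r_\pm,v)\big)=\mathbb E\big[Z_\pm(\Phi_0\pm\Phi_1+\Phi_2)\big],$$
where, with all terms evaluated on $\tilde w$,
$$\Phi_0:=\int_0^\tau|v-Ke_\theta|_R^2\,dt+p-\rho\tau+V(s')-V(s)+\frac1N,$$
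$$\Phi_1:=2\int_0^\tau(v-Ke_\theta)^\top Ry\,dt,\qquad \Phi_2:=\int_0^\tau|y|_R^2\,dt .$$

Let $Y:=1+\int_0^\tau|v|^2dt+\sup|e_\theta|^2$. By (5), $\|Y\|_q\le Cq$. We have
$$|\Phi_0|\le CY,\qquad |\Phi_1|\le CY\sqrt{I_\zeta},\qquad \Phi_2\le CI_\zeta,$$
as well as $|Z_++Z_--2|\le C\Xi$ and $|Z_+-Z_-|\le C|M_\zeta|$. When the two gaps are added, the first-order terms cancel:
$$\Delta_\theta\big(s,(r_+,v)\big)+\Delta_\theta\big(s,(r_-,v)\big)\le2\,\mathbb E\Phi_0+C\,\mathbb E[Y\Xi].$$
By (5), $\mathbb E\Phi_0\le\Delta_\theta^*(s,r)+C/N$. By Hölder's inequality, $\mathbb E[Y\Xi]\le Cq\Lambda$. The gap of $(r_-,v)$ is non-negative, so
$$\Delta_\theta\big(s,(r_+,v)\big)\le2\Delta_\theta^*(s,r)+C/N+Cq\Lambda .$$

It remains to replace $r_+$ by $r^b$. The two rules select the same edge unless $\zeta<\tau$ on the path fed by $r_+$. That event implies $\Xi\ge1$, so its probability is at most $3\,\mathbb E\,\Xi^{q'}\le C\Lambda^{q'}$. On it, the quantities averaged in the two gaps differ by at most $C(\log N+\sup|e_\theta|^2)$. By Hölder's inequality, the gaps differ by at most $C\Lambda^{q'}\log N+Cq\Lambda$. This proves the first claim.

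For the second claim, use $Z_+\le3$ and (5) outside that event, and $|v|^2\le C\log N$ on it. ■

## References

[1] K. J. Åström and B. M. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," *IEEE Conf. Decision and Control*, 2002.

[2] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Automatic Control*, 2007.

[3] G. M. Lipsa and N. C. Martins, "Remote state estimation with communication costs for first-order LTI systems," *IEEE Trans. Automatic Control*, 2011.

[4] A. Molin and S. Hirche, "On the optimality of certainty equivalence for event-triggered control systems," *IEEE Trans. Automatic Control*, 2013.

[5] C. De Persis, R. Postoyan, and P. Tesi, "Event-triggered control from data," *IEEE Trans. Automatic Control*, doi:10.1109/TAC.2023.3335002; arXiv:2208.11634.

[6] H. Chen, C. De Persis, A. Bisoffi, and P. Tesi, "Event-triggered control of nonlinear systems from data," arXiv:2512.01938.

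[7] H. Mania, S. Tu, and B. Recht, "Certainty equivalence is efficient for linear quadratic control," *NeurIPS*, 2019.

[8] M. Simchowitz and D. J. Foster, "Naive exploration is optimal for online LQR," *ICML*, 2020.

[9] I. Ziemann and H. Sandberg, "Regret lower bounds for learning linear quadratic Gaussian systems," arXiv:2201.01680.

[10] M. K. S. Faradonbeh, "Regret analysis of certainty equivalence policies in continuous-time linear-quadratic systems," arXiv:2206.04434.

[11] A. Cassel, A. Cohen, and T. Koren, "Logarithmic regret for learning linear quadratic regulators efficiently," *ICML*, 2020.

[12] S. Lale, K. Azizzadenesheli, B. Hassibi, and A. Anandkumar, "Logarithmic regret bound in partially observable linear dynamical systems," *NeurIPS*, 2020.

[13] L. Vignola, M. Zeilinger, and B. D. Lee, "Polylogarithmic regret via certainty equivalence in degenerate LQR," arXiv:2611.21927.

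[14] B. Han, V. Kostina, and B. Hassibi, "Quantized online LQR," arXiv:2604.11930.

[15] D. Baumann, J.-J. Zhu, G. Martius, and S. Trimpe, "Deep reinforcement learning for event-triggered control," *IEEE Conf. Decision and Control*, 2018.

[16] L. Treven, B. Sukhija, Y. As, F. Dörfler, and A. Krause, "When to sense and control? A time-adaptive approach for continuous-time RL," *NeurIPS*, 2024.

[17] J. Abernethy, A. Agarwal, P. L. Bartlett, and A. Rakhlin, "A stochastic view of optimal regret through minimax duality," *COLT*, 2009.

[18] L. Sun, H. Ohmori, and A. Sano, "Output intersampling approach to direct closed-loop identification," *IEEE Trans. Automatic Control*, 2001.

[19] B. Schiffer and L. Janson, "Foundations of safe online reinforcement learning in the linear quadratic regulator: Generalized baselines," arXiv:2410.21081.

[20] J. Lunze and D. Lehmann, "A state-feedback approach to event-based control," *Automatica*, 2010.

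[21] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," *COLT*, 2018.

[22] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992, Section 6.4.
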